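\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{la}[thm]{Lemma}

\title[Rates of Staircase Access Structures]{Information Rates of Full Regular Staircases and Two-Point Bipartite Access Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Metcalf-Burton showed that the access structure on a king and $n$ pawns has information rate $\frac{n-1}{2n-3}$. We allow many kings and many pawns. For $w\ge v\ge1$, $0\le a<w$, $0\le b<v$ and $t\ge1$, let a set of $i$ pawns and $j$ kings be qualified when $\lfloor (i+a)/w\rfloor+\lfloor (j+b)/v\rfloor\ge t$. If this structure has $\ell\ge2$ minimal points $(i,j)$ with $i\ge1$, we show that its information rate is exactly
\[
\frac{w(2w-1)+(\ell-2)(wv+w-v)}{(2w-1)(\ell w-1)}.
\]
The case $v=1$ was known. We also find the information rate of every bipartite access structure with exactly two minimal points, neither on a coordinate axis. In both cases a linear scheme attains the rate.
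\end{abstract}

\maketitle

\section{Background and Motivation}

We use the entropy formulation of secret sharing, as in \cite{Csirmaz,MB}. An \emph{access structure} $\Gamma$ on a finite set $P$ of participants is a family of nonempty subsets of $P$, called \emph{qualified}, that is closed under taking supersets. A \emph{(perfect) secret sharing scheme} $\Sigma$ for $\Gamma$ consists of a random secret $S$ with $H(S)>0$ and a random share for each participant, such that $H(S|A)=0$ for $A\in\Gamma$ and $H(S|A)=H(S)$ for all other $A\subseteq P$. Its \emph{information rate} is
\[
\rho(\Sigma)=\frac{H(S)}{\max_{p\in P}H(p)},
\]
and $\rho(\Gamma)$ is the supremum of these rates over all schemes for $\Gamma$.

An access structure is \emph{bipartite} \cite{PS} if $P$ splits into $n_1$ \emph{pawns} and $n_2$ \emph{kings} so that whether a set is qualified depends only on its number $i$ of pawns and its number $j$ of kings. We then call the point $(i,j)$ qualified or unqualified. The minimal qualified points, or \emph{minimal points}, form a staircase. The differences between the coordinates of two consecutive minimal points are the \emph{width} and the \emph{height} of a step. A staircase is \emph{regular} if its steps all have the same width and the same height.

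The structure $\Gamma_n$ on one king and $n$ pawns has minimal points $(1,1)$ and $(n,0)$. Metcalf-Burton \cite{MB} proved that $\rho(\Gamma_n)=\frac{n-1}{2n-3}$. Farr\`as, Metcalf-Burton, Padr\'o and V\'azquez \cite[Theorem 5]{FMPV} extended this to minimal points $(i,j)$ and $(i+w,0)$ with $i,j\ge1$, where the rate is $\frac{w}{2w-1}$. Huang and Chen \cite{HC} generalized it in another direction, by attaching a single king to a matroid port.

The work closest to ours is that of Csirmaz, Mat\'u\v{s} and Padr\'o \cite{CMP}. They found the exact rate of regular staircases of height one whose first point has $i\ge1$, and of the structure with minimal points $(0,3)$, $(1,1)$, $(3,0)$. For two minimal points, and for regular staircases whose width equals their height, they computed the best bound that the Shannon inequalities can give, but did not find matching schemes in general. To our knowledge, even that bound has not been determined for longer regular staircases with width $w$ and height $v$ when $1<v<w$.

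We treat all widths and heights. Fix integers $w\ge v\ge1$, $t\ge1$, $0\le a<w$ and $0\le b<v$. The \emph{full regular staircase} with these parameters, on $n_1$ pawns and $n_2$ kings, is the structure in which $(i,j)$ is qualified exactly when
\begin{equation}\label{def}
\left\lfloor\frac{i+a}{w}\right\rfloor+\left\lfloor\frac{j+b}{v}\right\rfloor\ge t .
\end{equation}
The condition $w\ge v$ only decides which class is called the pawns. The minimal points are
\begin{equation}\label{points}
\bigl(\max\{rw-a,0\},\ \max\{(t-r)v-b,0\}\bigr)
\end{equation}
for those $r\in\{0,\dots,t\}$ with $rw\le n_1+a$ and $(t-r)v\le n_2+b$. We write $\ell$ for the number of minimal points with $i\ge1$, that is, with $r\ge1$.

The word ``full'' means that the steps continue for as long as there are participants to fill them. A regular staircase $(i_1,j_1),\dots,(i_\ell,j_\ell)$ of width $w$ and height $v\le w$, with $1\le i_1<\dots<i_\ell$, is full whenever $n_1<i_\ell+w$ and $n_2<j_1+v$. In particular it is full on the smallest set of participants that can carry it. The structure $\Gamma_n$ is the case $w=n-1$, $v=1$, $t=2$, $a=n-2$, $b=0$, and it has $\ell=2$.

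In this paper we find the information rate of every full regular staircase with $\ell\ge2$. We also settle the structures with two minimal points off the axes, for any numbers of participants. For longer regular staircases that are not full we prove only an upper bound on the rate. At height one, those are covered by \cite[Theorem 5.1]{CMP}.

\section{Results}

We prove two theorems.

\begin{thm}\label{main}
Let $\Gamma$ be a full regular staircase with $w\ge v\ge1$ and $\ell\ge2$. Then
\begin{equation}\label{rate}
\rho(\Gamma)=\frac{w(2w-1)+(\ell-2)(wv+w-v)}{(2w-1)(\ell w-1)},
\end{equation}
and a linear scheme attains this rate.
\end{thm}

For $\ell=2$ the value is $\frac{w}{2w-1}$, which contains the theorem of \cite{MB}. For $v=1$ it is $\frac{w+\ell-2}{\ell w-1}$, in agreement with \cite{CMP}. For $v=w$ it is $\frac{w}{2w-1}$ however long the staircase is, so the Shannon bound of \cite[Theorem 4.2]{CMP} is attained on full staircases. As an example of the remaining cases, the structure on seven pawns and four kings with minimal points $(1,4)$, $(4,2)$, $(7,0)$ has rate $\frac{11}{20}$.

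\begin{thm}\label{two}
Let $c,d,w,v\ge1$ and $M=\max\{w,v\}$. Let $\Gamma$ be a bipartite access structure, on any $n_1\ge c+w$ pawns and $n_2\ge d+v$ kings, whose minimal points are either
\begin{enumerate}
\item[(i)] $(c,d+v)$ and $(c+w,d)$, or
\item[(ii)] $(0,d+v)$, $(c,d)$ and $(c+w,0)$.
\end{enumerate}
Then $\rho(\Gamma)=\frac{M}{2M-1}$, and a linear scheme attains this rate.
\end{thm}

Two minimal points of which exactly one lies on an axis are handled in \cite{FMPV}, and two points on the axes give rate one. So part (i) completes the determination of the rates of bipartite structures with two minimal points.

The proof of Theorem \ref{main} follows the plan of \cite{MB}. Two entropy lemmas give the upper bound, and a weighted average of two schemes meets it. Most of the work lies in constructing the schemes.

For the upper bound, fix a scheme for a bipartite structure $\Gamma$ and put $h(A)=H(A)/H(S)$. This function is monotone and submodular. It also has the following two properties \cite{Csirmaz}:
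\begin{itemize}
\item If $A\subseteq B$, $A\notin\Gamma$ and $B\in\Gamma$, then $h(B)\ge h(A)+1$.
\item If $A,B\in\Gamma$ and $A\cap B\notin\Gamma$, then
\[
h(A)+h(B)\ge h(A\cap B)+h(A\cup B)+1 .
\]
\end{itemize}
As in \cite{FMPV}, let $f(i,j)$ be the average of $h$ over all sets of $i$ pawns and $j$ kings. Put
\[
\mu=f(1,0),\qquad \nu=f(0,1),\qquad D(i,j)=f(i,j)-f(i-1,j).
\]
Averaging the properties of $h$ gives the following, whenever the points involved exist.
\begin{enumerate}
\item[(a)] $D$ is nonincreasing in each argument, $0\le D\le\mu$, and $0\le f(i,j)-f(i,j-1)\le\nu$.
\item[(b)] If $(i,j)$ is qualified and $(i,j-1)$ is not, then $f(i,j)\ge f(i,j-1)+1$.
\item[(c)] If $(i,j)$ is qualified and $(i-1,j)$ is not, then $D(i+1,j)\le D(i,j)-1$. If moreover $(i-1,j+1)$ is qualified, then $D(i,j+1)\le D(i,j)-1$.
\end{enumerate}

Suppose that $\Gamma$ has $\ell\ge2$ consecutive minimal points $(i_1,j_1),\dots,(i_\ell,j_\ell)$ with
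\begin{equation}\label{steps}
i_1\ge1,\qquad i_{k+1}=i_k+w\ \ (k\le\ell-1),\qquad j_k-j_{k+1}\le v\ \ (k\le\ell-2).
\end{equation}
For $1\le k\le\ell-1$ write
\begin{gather*}
\sigma_k=D(i_k,j_k),\qquad \tau_k=D(i_{k+1},j_k),\\
f_k^-=f(i_k,j_k),\qquad f_k^+=f(i_{k+1}-1,j_k),\qquad L_k=f_k^+-f_k^- .
\end{gather*}
The first lemma concerns a single step. Its proof is that of \cite[Lemma 3.2]{CMP}, with the term $\tau_k$ retained.

\begin{la}\label{la:step}
For $1\le k\le\ell-1$,
\[
(w-1)(\tau_k+1)+1-\nu\ \le\ L_k\ \le\ (w-1)(\sigma_k-1).
\]
\end{la}

\begin{proof}
The number $L_k$ is the sum of $D(i,j_k)$ over the $w-1$ values $i_k<i<i_{k+1}$. The point $(i_k-1,j_k)$ is unqualified, so by (c) and (a) each term is at most $\sigma_k-1$.

The point $(i_{k+1}-1,j_k-1)$ is unqualified, while $(i_{k+1},j_k-1)$ and $(i_{k+1}-1,j_k)$ are qualified. By (c) and (a), $D(i,j_k-1)\ge\tau_k+1$ for all $i\le i_{k+1}$. By (b) and (a),
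\[
f_k^+\ge f(i_{k+1}-1,j_k-1)+1,\qquad f_k^-\le f(i_k,j_k-1)+\nu .
\]
Subtracting gives the lower estimate.
\end{proof}

The second lemma links the steps to one another.

\begin{la}\label{la:chain}
We have
\[
w\sum_{k=1}^{\ell-1}(\sigma_k-\tau_k)\le(2w-1)(\mu-1)+\bigl((\ell-2)v+1\bigr)\nu .
\]
\end{la}

\begin{proof}
For $2\le k\le\ell-1$, property (a) and \eqref{steps} give
\[
w\sigma_k\le f(i_k,j_k)-f(i_{k-1},j_k)\le f_k^--f_{k-1}^-+v\nu .
\]
For $1\le k\le\ell-2$ they give
\[
w\tau_k\ge f(i_{k+2}-1,j_k)-f(i_{k+1}-1,j_k)\ge f_{k+1}^+-f_k^+ .
\]
Also $\sigma_1\le\mu$ and $\tau_{\ell-1}\ge0$. The sums telescope, and we obtain
\[
w\sum_{k=1}^{\ell-1}(\sigma_k-\tau_k)\le w\mu+(\ell-2)v\nu+L_1-L_{\ell-1}.
\]
Finally, $L_1\le(w-1)(\mu-1)$ and $L_{\ell-1}\ge w-\nu$ by Lemma \ref{la:step}.
\end{proof}

\begin{thm}\label{upper}
If a bipartite structure $\Gamma$ has $\ell\ge2$ consecutive minimal points satisfying \eqref{steps}, then $\rho(\Gamma)$ is at most the right side of \eqref{rate}.
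\end{thm}

\begin{proof}
Lemma \ref{la:step} gives $(w-1)(\sigma_k-\tau_k)\ge2w-1-\nu$. Sum over $k$, multiply by $w$, and apply Lemma \ref{la:chain}. After rearranging,
\[
(w-1)(2w-1)\,\mu+\bigl(2w-1+(\ell-2)(wv+w-v)\bigr)\nu\ \ge\ (2w-1)(\ell w-1).
\]
The coefficients of $\mu$ and $\nu$ add up to the numerator in \eqref{rate}. Both $\mu$ and $\nu$ are at most $\max_p h(p)=1/\rho(\Sigma)$, and the bound follows.
\end{proof}

We turn to the lower bound. In a \emph{linear scheme} over a finite field $K$, the dealer picks a uniformly random element of a finite-dimensional vector space, and the secret and the shares are linear functions of it. We measure their \emph{sizes} in elements of $K$. To show that a set of participants determines the secret, it suffices to show that the secret is zero whenever all of the set's shares are zero. To show that the set learns nothing, and that the secret is uniform, it suffices to show that every value of the secret occurs with all of the set's shares zero.

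Our two schemes $\Sigma_1$ and $\Sigma_2$ come from one construction. The dealer picks a polynomial in $x$ and $y$. Each pawn receives its restriction to the points where a fixed curve meets a vertical line, and each king does the same with horizontal lines. Bivariate polynomials were used for multipartite structures by Tassa and Dyn \cite{TD}, and algebraic curves for secret sharing by Chen and Cramer \cite{CC}. Giving one participant several evaluation points goes back to Shamir \cite{Shamir}. Passing extra data to the pawns at successive thresholds is adapted from the proof of \cite[Theorem 5.1]{CMP}.

Let $m\ge1$, let $X\in K[x]$, $Y,R\in K[y]$ and $U\in K[x,y]$ be nonzero, and let $Z\subseteq K^2$ be a nonempty set. Put
\[
e=\deg_yU,\qquad C=(X-Y)\,U,\qquad J=(U,RX)\subseteq K[x,y].
\]
Call these data \emph{admissible} if the following hold.
\begin{enumerate}
\item[(A1)] $\deg X=w$, $\deg Y=mv$, $\deg_xU=w-1$, and $R$ is coprime to $Y$. The leading coefficient of $U$ as a polynomial in $y$ is coprime to $X$, and its leading coefficient as a polynomial in $x$ is coprime to $YR$.
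\item[(A2)] $Y\in(X,U)$ and $X\in(Y,U,X^2)$.
\item[(A3)] $X-Y$ and $RX$ vanish on $Z$. Every function $Z\to K$ is the restriction of some $s\in J$ with $\deg_xs\le w-1$ and $\deg_ys\le e+m-1$.
\end{enumerate}
These conditions survive extension of $K$. We have $\deg_xC=2w-1$ and $\deg_yC=mv+e$. The two leading coefficients of $C$ are constant multiples of those of $U$, so $C$ is coprime to $XYR$. Define
\[
T=K[x,y,X^{-1}]/(U),\qquad \delta=\dim_KT/YT .
\]
The number $\delta$ is finite because $U$ and $Y$ are coprime.

We need two algebraic facts about admissible data. The first lets us trade factors $X$ for factors $Y$ on the curve $C=0$. It is the reason that one curve can serve all the steps of the staircase.

\begin{la}\label{la:trade}
Let $0\le r\le t$. If $F\in(X,Y)^tJ$ and the image of $F$ in $T$ lies in $Y^rT$, then $F\in X^{t-r}Y^rJ+(C)$.
\end{la}

\begin{proof}
It is enough to check this in the localization of $K[x,y]/(C)$ at each maximal ideal $\mathfrak m$. In these rings $XU=YU$. If $X,Y\notin\mathfrak m$, the claim is just $F\in J$.

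Suppose $X\in\mathfrak m$. Then $YU\in\mathfrak m$, and since $Y\in(X,U)$ it follows that $Y\in\mathfrak m$. So $R$ is a unit, and $J=(U,X)$ contains $Y$. From $X\in(Y,U,X^2)$ and $X\in\mathfrak m$ we get $X\in(Y,U)$, so also $J=(U,Y)$. Hence
\[
XJ=(XU,XY)=(YU,XY)=YJ,
\]
and therefore $(X,Y)^tJ=X^{t-r}Y^rJ$.

Suppose finally that $Y\in\mathfrak m$ and $X\notin\mathfrak m$. Then $X$, $R$ and $X-Y$ are units. Thus $J$ is the unit ideal, $U=0$, and the local ring is a localization of $T$. The claim follows from $F\in Y^rT$.
\end{proof}

The second fact is a division lemma with degree bounds, in the spirit of Max Noether's theorem. We use repeatedly that, over any commutative ring, a nonzero multiple of a polynomial with invertible leading coefficient has degree equal to the sum of the degrees of the two factors.

\begin{la}\label{la:divide}
Let $N_1\in K[x]$ be coprime to the leading coefficient of $C$ in $y$, and let $N_2\in K[y]$ be coprime to the leading coefficient of $C$ in $x$, both nonzero. If $F\in(N_1N_2,C)$ and $\deg_xF\le\deg N_1+2w-2$, then $F\equiv N_1N_2G\pmod C$ for some $G$ with
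\[
\deg_xG\le2w-2,\qquad \deg_yG\le\deg_yF-\deg N_2 .
\]
\end{la}

\begin{proof}
Over $K[x]/(N_1)$ we have $F=CQ$, where $Q=0$ or $\deg_yQ\le\deg_yF-\deg_yC$. Lift $Q$ to $K[x,y]$ with $\deg_xQ<\deg N_1$. Then $F-CQ=N_1F_1$, where $\deg_xF_1\le2w-2$ and $\deg_yF_1\le\deg_yF$. Since $N_1$ is coprime to $C$, we get $F_1\in(N_2,C)$. So over $K[y]/(N_2)$ the polynomial $F_1$ is a multiple of $C$ whose degree in $x$ is less than $2w-1$. It is therefore zero there, which means that $F_1=N_2G$.
\end{proof}

\begin{la}\label{la:scheme}
Let $\Gamma$ be a full regular staircase with $\ell\ge2$. Given admissible data, over every sufficiently large finite extension of $K$ there is a linear scheme for $\Gamma$ with a uniform secret of size $|Z|$, pawn shares of size $mv+e+\ell\delta$, and king shares of size $m(2w-1)$.
\end{la}

\begin{proof}
We may assume $a=b=0$. For other $a$ and $b$, add $a$ dummy pawns and $b$ dummy kings, take the scheme for $a=b=0$, and restrict the dealer to choices that give the dummies zero shares. The dummies form an unqualified set, the resulting scheme realizes \eqref{def}, and $\ell$ is unchanged by \eqref{points}. The minimal points are now $(rw,(t-r)v)$ for $r_0\le r\le r_1$, where
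\[
r_0=\max\{0,\,t-\lfloor n_2/v\rfloor\},\qquad r_1=\min\{t,\lfloor n_1/w\rfloor\}.
\]

\emph{The scheme.} Assign to each pawn an element $\alpha\in K$ and to each king $m$ elements $\beta\in K$, all distinct and none a root of the corresponding leading coefficient of $C$. We require that no point of the curve $C=0$, over the algebraic closure, lies on two of the following: the lines $x=\alpha$, the lines $y=\beta$, and the curve $XYR=0$. If we choose the elements one at a time, the number of excluded values is bounded independently of the extension. So this is possible once $K$ is large.

For a set of participants, let $\Pi$ be the product of the factors $x-\alpha$ and $y-\beta$ belonging to its members. The points of $Z$ and the zeros of $J$ lie on both $C=0$ and $XYR=0$. Hence $\Pi$ has no zero on $Z$ and is invertible modulo $J$.

For $r\ge1$, multiplication by $Y^{r-1}$ maps $T/YT$ onto $Y^{r-1}T/Y^rT$. So we can fix a linear map $\psi_r\colon T\to K^\delta$ whose kernel meets $Y^{r-1}T$ exactly in $Y^rT$. Then $F\in Y^rT$ if and only if $\psi_1(F)=\dots=\psi_r(F)=0$.

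The dealer picks $F$ uniformly among the elements of $(X,Y)^tJ$ with
\begin{equation}\label{space}
\deg_xF\le tw+2w-2,\qquad \deg_yF\le tmv+e-1,
\end{equation}
and with $\psi_r(F)=0$ for $1\le r<r_0$. Modulo $X-Y$ we have $F\equiv Y^t\bar F$ for a unique class $\bar F$. The secret is the restriction of $\bar F$ to $Z$. The shares are as follows.
\begin{itemize}
\item A pawn receives the remainder of $F(\alpha,y)$ modulo $C(\alpha,y)$.
\item A king receives the remainder of $F(x,\beta)$ modulo $C(x,\beta)$ for each of his $m$ elements $\beta$.
\item For each of the $\ell$ values $r\ge1$ with $r_0\le r\le r_1$, the coordinates of $\psi_r(F)$ are shared among the pawns by independent Shamir schemes with threshold $rw$.
\end{itemize}
The sizes are as stated.

\emph{Unqualified sets.} Take an unqualified set of $i$ pawns and $j$ kings, and put $r=t-1-\lfloor j/v\rfloor$. Then
\[
r\ge0,\qquad r\ge r_0-1,\qquad i\le rw+w-1,\qquad j\le(t-r)v-1 .
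\]
For $s$ as in (A3), let $F=\Pi X^{t-r}Y^rs\in(X,Y)^tJ$. We have
\begin{align*}
\deg_xF&\le(rw+w-1)+(t-r)w+(w-1),\\
\deg_yF&\le m\bigl((t-r)v-1\bigr)+rmv+(e+m-1),
\end{align*}
which is \eqref{space}. Also $\psi_1(F)=\dots=\psi_r(F)=0$, so the dealer may pick $F$. The remainders held by the set are zero. In the Shamir schemes of threshold at most $rw$ the shared values are zero, and in the others the set is below the threshold. So all of its Shamir shares can be made zero too. The secret is the restriction of $\Pi s$ to $Z$, which is arbitrary by (A3). Thus the set learns nothing.

\emph{Qualified sets.} Take $rw$ pawns and $(t-r)v$ kings, where $r_0\le r\le r_1$, and suppose that all their shares are zero. Then $\psi_1(F)=\dots=\psi_r(F)=0$. By Lemma \ref{la:trade},
\[
F\equiv X^{t-r}Y^rF_0\pmod C\quad\text{with }F_0\in J .
\]
Modulo $C$, the polynomial $F$ is also a multiple of each linear factor of $\Pi$. These factors and $X^{t-r}Y^r$ generate pairwise comaximal ideals of $K[x,y]/(C)$, by our choice of lines. Hence $F\in(\Pi X^{t-r}Y^r,C)$.

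Now $\Pi X^{t-r}Y^r=N_1(x)N_2(y)$ with $\deg N_1=tw$ and $\deg N_2=tmv$. Lemma \ref{la:divide} and \eqref{space} give
\[
F\equiv\Pi X^{t-r}Y^rG\pmod C,\qquad \deg_xG\le2w-2,\qquad \deg_yG\le e-1 .
\]
Since $XY$ is coprime to $C$, we get $\Pi G\equiv F_0\pmod C$. As $C\in J$ and $\Pi$ is invertible modulo $J$, it follows that $G\in J=(U,RX)$.

Modulo $X$, then, $G$ is a multiple of $U$ of smaller degree in $y$. By (A1), $G=XG_1$, and $\deg_xG_1\le w-2$. Next, $XG_1\in(U,R)$. The polynomial $X$ is invertible modulo $(U,R)$, because $Y\in(X,U)$ and $Y$ is coprime to $R$. So modulo $R$ the polynomial $G_1$ is a multiple of $U$ of smaller degree in $x$, and (A1) shows that $R$ divides $G_1$. Thus $RX$ divides $G$, and $G$ vanishes on $Z$. Finally $\bar F\equiv\Pi G\pmod{X-Y}$, so the secret is zero.
\end{proof}

It remains to supply admissible data. We work in a fixed characteristic greater than $2w$, and enlarge $K$ so that it contains all the roots we mention. When $X$ has distinct roots, the Chinese remainder theorem shows that a polynomial $s$ lies in $(X,U)$ exactly when $U(p,y)$ divides $s(p,y)$ for every root $p$ of $X$.

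The scheme $\Sigma_1$ favors the pawns.

\begin{la}\label{la:sigma1}
There is a linear scheme $\Sigma_1$ for $\Gamma$ with secret size $wv+w-v$, pawn shares of size $v(2w-1)$, and king shares of size $w(2w-1)$.
\end{la}

\begin{proof}
Let $X$ be monic with $w$ distinct nonzero roots, and put
\[
m=w,\qquad Y=2X(y^v),\qquad U=\frac{X(x)-X(y^v)}{x-y^v}.
\]
Then $Y$ has $wv$ distinct roots $q$. The polynomial $U$ is monic of degree $w-1$ in $x$ and monic of degree $e=(w-1)v$ in $y$. Let $R$ be monic with $w-v$ distinct roots $\theta$, none a root of $Y$. This gives (A1). The identity
\begin{equation}\label{bez}
(x-y^v)\,U=X-Y/2
\end{equation}
gives (A2). It also shows that $X\in(Y,U)$, so $\delta=0$.

For each $\theta$ choose $\xi_\theta$ with $X(\xi_\theta)=Y(\theta)$. Let $Z$ consist of the $wv$ points $(q^v,q)$ and the $w-v$ points $(\xi_\theta,\theta)$. Both $X-Y$ and $RX$ vanish on $Z$. Put
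\[
s_q=\frac{XY}{(x-q^v)(y-q)} .
\]
For a root $p$ of $X$ we have $U(p,y)=\frac{Y}{2(y^v-p)}$. This divides $s_q(p,y)$, which is zero unless $p=q^v$, and is then a constant multiple of $Y/(y-q)$. So $s_q\in(X,U)$ and $Rs_q\in J$. The polynomial $Rs_q$ has degree $w-1$ in $x$ and degree $wv+w-v-1=e+m-1$ in $y$. On $Z$ it is nonzero exactly at $(q^v,q)$.

The polynomials $UR/(y-\theta)$ also lie in $J$ and satisfy the degree bounds of (A3). By \eqref{bez}, $U(\xi_\theta,\theta)\ne0$. So $UR/(y-\theta)$ is nonzero at $(\xi_\theta,\theta)$ and zero at $(\xi_{\theta'},\theta')$ for $\theta'\ne\theta$. The two families together therefore span all functions on $Z$. This proves (A3), and Lemma \ref{la:scheme} applies.
\end{proof}

The scheme $\Sigma_2$ favors the kings.

\begin{la}\label{la:sigma2}
There is a linear scheme $\Sigma_2$ for $\Gamma$ with secret size $w$, pawn shares of size $2v-1+\ell(w-v)$, and king shares of size $2w-1$.
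\end{la}

\begin{proof}
Take $m=1$, $R=1$ and $Y=\prod_{j=1}^v(y-q_j)$ with distinct $q_j$. Let $X=X_1X_2$, where
\[
X_1=\prod_{i=1}^{v-1}(x-p_i),\qquad X_2=\prod_{i=v}^{w}(x-p_i).
\]
The $p_i$ are distinct, and $p_1,\dots,p_{v-1}$ are chosen last so as to avoid the roots of the derivative $X_2'$. Thus $X_2'$ is coprime to $X$. Write $\bar q_i=q_{\min\{i,v\}}$, and put
\[
Z=\{(p_i,\bar q_i):1\le i\le w\},\qquad s_i=\frac{XY}{(x-p_i)(y-\bar q_i)},\qquad U=\sum_{i=1}^ws_i .
\]

The leading coefficient of $U$ in $y$ is $X'$, which is coprime to $X$, and $e=v-1$. Furthermore
\[
U(x,q_j)=Y'(q_j)\frac{X}{x-p_j}\quad(j<v),\qquad U(x,q_v)=Y'(q_v)X_1X_2' .
\]
Each of these has degree exactly $w-1$, which gives the rest of (A1). The same formulas show that
\[
K[x,y]/(Y,U)\ \cong\ \prod_{j<v}K[x]\Big/\Bigl(\frac{X}{x-p_j}\Bigr)\times K[x]/(X_1)\times K[x]/(X_2').
\]
Here $X$ is a unit in the last factor and zero in the others. Hence $X\in(Y,U,X^2)$ and $\delta=\deg X_2'=w-v$.

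Next, $U(p_i,y)=s_i(p_i,y)=X'(p_i)Y/(y-\bar q_i)$, and $s_k(p_i,y)=0$ for $k\ne i$. So $Y$ and all the $s_i$ lie in $(X,U)=J$. This completes (A2). The polynomial $s_i$ has degrees $w-1$ and $v-1=e+m-1$, and on $Z$ it is nonzero exactly at $(p_i,\bar q_i)$. As $X$ and $Y$ vanish on $Z$, condition (A3) holds, and Lemma \ref{la:scheme} applies.
\end{proof}

Now choose one field over which both schemes exist. Let $\Sigma$ consist of $\ell-2$ copies of $\Sigma_1$ and $2w-1$ copies of $\Sigma_2$, all independent, with the secrets concatenated.

\begin{thm}\label{lower}
For a full regular staircase with $\ell\ge2$, the rate $\rho(\Sigma)$ is at least the right side of \eqref{rate}.
\end{thm}

\begin{proof}
The secret is uniform and has size $(\ell-2)(wv+w-v)+w(2w-1)$. A pawn's share has size
\[
(\ell-2)v(2w-1)+(2w-1)\bigl(2v-1+\ell(w-v)\bigr)=(2w-1)(\ell w-1).
\]
A king's share has size
\[
(\ell-2)w(2w-1)+(2w-1)^2=(2w-1)(\ell w-1).\qedhere
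\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{points}, the $\ell$ minimal points with $i\ge1$ are consecutive and satisfy \eqref{steps}. Theorems \ref{upper} and \ref{lower} then give matching bounds.
\end{proof}

The structures of Theorem \ref{two} need not be full staircases, so they require a separate scheme. It saves one field element per share by using the same random coefficients in the pawns' polynomials and in the kings'.

\begin{la}\label{la:three}
If $w\ge v$, the structure in Theorem \ref{two}(ii) has a linear scheme with secret size $w$ and all shares of size $2w-1$.
\end{la}

\begin{proof}
Let the secret be $(s_0,\dots,s_{w-1})$. Put $u_0=u_0'=s_0$, and for $1\le k<w$ write $s_k=u_k+u_k'$ with $u_k$ random. For $0\le k<w$ the dealer picks polynomials
\begin{align*}
f_k(x)&\text{ of degree at most }c+w-1,\text{ with coefficient }u_k\text{ at }x^{c+w-1},\\
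g_k(y)&\text{ of degree at most }d+v-1,\text{ with coefficient }u_k'\text{ at }y^{d+v-1}.
\end{align*}
Their other coefficients are uniformly random subject to one rule. For $0\le k<w$ and $0\le l<v$, the coefficient of $x^{c-1+k}$ in $f_l$ equals the coefficient of $y^{d-1+l}$ in $g_k$.

Each pawn has its own $\alpha\in K$. It receives $f_0(\alpha),\dots,f_{w-1}(\alpha)$ and Shamir shares of $u_1',\dots,u_{w-1}'$ with threshold $c$. Each king has his own $\beta\in K$. He receives $g_0(\beta),\dots,g_{w-1}(\beta)$ and Shamir shares of $u_1,\dots,u_{w-1}$ with threshold $d$.

Any $c+w$ pawns, and any $d+v$ kings, recover all $u_k$ and $u_k'$. Now take $c$ pawns and $d$ kings, with sets of evaluation points $A$ and $B$. They recover $u_k$ and $u_k'$ for $k\ge1$. They can also compute the divided differences $f_l[A]$ and $g_k[B]$. Let $\eta_k$ be the complete homogeneous symmetric polynomial of degree $k$. The divided difference on $A$ sends $x^{c-1+k}$ to $\eta_k(A)$ for $k\ge0$ and sends lower powers to zero, and similarly for $B$. The common coefficients therefore cancel in
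\begin{multline*}
\sum_{l<v}\eta_l(B)f_l[A]-\sum_{k<w}\eta_k(A)g_k[B]\\
=\eta_w(A)\sum_{l<v}\eta_l(B)u_l-\eta_v(B)\sum_{k<w}\eta_k(A)u_k' .
\end{multline*}
The only unknown on the right is $s_0$, and its coefficient is $\eta_w(A)-\eta_v(B)$. This is a nonzero polynomial in the evaluation points. Over a large field we can choose the points so that it is nonzero for all $A$ and $B$, and then the set recovers $s_0$.

The maximal unqualified points are $(c+w-1,d-1)$ and $(c-1,d+v-1)$. Take a set of the first type and any secret. Put $u_k=s_k$ for all $k$, so that $u_k'=0$ for $k\ge1$. Let $f_k=u_k\prod(x-\alpha)$, the product being over the pawns of the set. The $d-1$ lowest coefficients of each $g_k$ remain free, and we choose them so that $g_k$ vanishes at the $d-1$ kings. The set's Shamir shares can all be made zero, since the pawns hold shares of zeros and the kings are below their threshold.

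For a set of the second type, put $u_k'=s_k$ and $g_k=u_k'\prod(y-\beta)$, and use the $c-1$ lowest coefficients of each $f_k$ in the same way. In both cases every secret occurs with all of the set's shares zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
Exchanging the two classes if necessary, assume $w\ge v$, so that $M=w$. In both cases there are two consecutive minimal points with first coordinates $c\ge1$ and $c+w$. Theorem \ref{upper} with $\ell=2$ gives $\rho(\Gamma)\le\frac{w}{2w-1}$. In case (ii), Lemma \ref{la:three} attains this bound.

In case (i), consider the dual structure $\Gamma^*=\{A:P\setminus A\notin\Gamma\}$. The maximal unqualified points of $\Gamma$ are $(c-1,n_2)$, $(c+w-1,d+v-1)$ and $(n_1,d-1)$. So the minimal points of $\Gamma^*$ are
\[
(c^*+w,0),\qquad(c^*,d^*),\qquad(0,d^*+v),
\]
where $c^*=n_1-c-w+1\ge1$ and $d^*=n_2-d-v+1\ge1$. Lemma \ref{la:three} applies to $\Gamma^*$.

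A linear scheme for a structure yields a linear scheme for its dual with the same secret size and no larger shares \cite{JM}. One replaces the linear code of all vectors (secret, shares) by its dual code; a set determines the secret in either code exactly when its complement learns nothing in the other. Hence $\Gamma$ has a linear scheme of rate $\frac{w}{2w-1}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CC} H. Chen and R. Cramer, Algebraic geometric secret sharing schemes and secure multi-party computations over small fields, \emph{CRYPTO 2006}, Lecture Notes in Comput. Sci. 4117, 521--536.

\bibitem{Csirmaz} L. Csirmaz, The size of a share must be large, \emph{J. Cryptology} 10 (1997), 223--231.

\bibitem{CMP} L. Csirmaz, F. Mat\'u\v{s} and C. Padr\'o, Bipartite secret sharing and staircases, \emph{Discrete Math.} 347 (2024), no. 5; arXiv:2103.04904.

\bibitem{FMPV} O. Farr\`as, J. R. Metcalf-Burton, C. Padr\'o and L. V\'azquez, On the optimization of bipartite secret sharing schemes, \emph{Des. Codes Cryptogr.} 63 (2012), 255--271.

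\bibitem{HC} Y. Huang and Q. Chen, Secret sharing for one-element extensions of matroid ports, arXiv:2612.33255 (2026).

\bibitem{JM} W.-A. Jackson and K. M. Martin, Geometric secret sharing schemes and their duals, \emph{Des. Codes Cryptogr.} 4 (1994), 83--95.

\bibitem{MB} J. R. Metcalf-Burton, Information rates of minimal non-matroid-related access structures, arXiv:0801.3642 (2008).

\bibitem{PS} C. Padr\'o and G. S\'aez, Secret sharing schemes with bipartite access structure, \emph{IEEE Trans. Inform. Theory} 46 (2000), 2596--2604.

\bibitem{Shamir} A. Shamir, How to share a secret, \emph{Comm. ACM} 22 (1979), 612--613.

\bibitem{TD} T. Tassa and N. Dyn, Multipartite secret sharing by bivariate interpolation, \emph{J. Cryptology} 22 (2009), 227--258.

\end{thebibliography}

\end{document}
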